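# Exponential Stability of the Exact Filter in Some Non-invertible Heteroscedastic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual volatility recursion fails in a heteroscedastic model whose stability coefficient $\lambda$ is positive. We show that optimal forecasting nevertheless remains stable. We consider a class of first order models containing EGARCH and VGARCH, with known parameters and a regular innovation density. If $\lambda>0$, the conditional law of the volatility given past returns has a density. The exact filter, started from any sufficiently regular positive density, converges to this law in total variation at an exponential rate. For first order EGARCH we also treat $\lambda\le0$. The expected squared Hellinger distance between the forecast densities based on the last $n$ returns and on the whole past decays geometrically if $\lambda\neq0$. It has exact order $n^{-1/2}$ if $\lambda=0$.

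*Journal of Economic Literature Classification:* C22, C53, C58.

## 1 Introduction

Conditionally heteroscedastic models owe much of their popularity to a computational convenience. Given the parameters and a starting value, the volatility is obtained from the returns by a recursion, and forecasts and residuals are built from its output. With $x_t=\log\sigma_t^2$, a first order model reads
$$y_t=e^{x_t/2}\varepsilon_t,\qquad x_{t+1}=F(x_t,\varepsilon_t),\qquad t\in\mathbb Z,\tag{1}$$
where the $\varepsilon_t$ are i.i.d. Eliminating $\varepsilon_t$ gives the recursion
$$\hat x_{t+1}=f_{y_t}(\hat x_t),\qquad f_y(x)=F(x,ye^{-x/2}).\tag{2}$$
The model is called *invertible* if (2) recovers the volatility asymptotically from every starting point.

Sufficient conditions of contraction type were given by Straumann and Mikosch (2006), Wintenberger (2013) and Blasques et al. (2018). Sorokin (2011) discovered that stationarity is not enough. The EGARCH model of Nelson (1991) and the VGARCH model of Engle and Ng (1993) are non-invertible when the *stability coefficient*
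$$\lambda=E\log|f'_{y_0}(x_0)|$$
is positive. The error of the recursion then has a non-degenerate stationary law, so the usual forecasts and residuals are wrong even at the true parameters.

It is natural to ask whether the best possible forecast shares this instability. For the Gaussian MA(1) model it does not. The error due to a finite past of length $n$ decays geometrically on both sides of the unit circle, and like $1/n$ on it (see Brockwell and Davis, 1991). That result comes from reflecting the root in the circle, which has no evident analogue for (1).

This paper proves a nonlinear counterpart, for known parameters and under the regularity conditions of Section 3. We run (2) from all starting points, weighted by a smooth initial density and by their likelihoods. The result is the exact filter. If $\lambda>0$, it forgets the initial density exponentially fast in total variation. For EGARCH we complete the picture: the memory of the optimal forecast is geometric when $\lambda\ne0$ and has order $n^{-1/2}$ when $\lambda=0$.

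The stability theorems for filters that we know do not cover this situation. Those of Douc et al. (2009), van Handel (2009) and Tong and van Handel (2012) need non-degenerate noise, whereas here the next state is a deterministic function of the present state and observation. Bröcker and Del Magno (2017) and Oljača, Kuna and Bröcker (2021) treat chaotic signals that are uniformly expanding or uniformly hyperbolic. Our maps $f_y$ have critical points, contract on parts of the state space, and are selected by the hidden state itself. They expand only on average along the true path.

The proof combines several known ideas.

- We establish an inequality of the type of Lasota and Yorke (1973), integrated over the observations. Negative moments of the expansion are used in a related way for random flows and diffeomorphisms by Bedrossian, Blumenthal and Punshon-Smith (2022) and DeWitt and Dolgopyat (2025).
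- We measure forgetting by exterior products, as in Atar and Zeitouni (1997). Integrating them over the observations to obtain a submultiplicative sequence is a device used for finite-dimensional quantum trajectories by Benoist et al. (2019).
- In the critical case we use ladder times, as in Babillot, Bougerol and Élie (1997).

Section 2 contains definitions, Section 3 the results and Section 4 the proofs.

## 2 Preliminaries

### 2.1 Stationarity and invertibility

**Definition 2.1.** EGARCH is the model (1) with
$$F(x,z)=\alpha+\beta x+\psi(z),\qquad \psi(z)=\gamma|z|+\delta z,$$
where $0<\beta<1$, $\gamma\ge0$ and $\alpha,\delta\in\mathbb R$.

We do not impose the customary restriction $\gamma\ge|\delta|$.

**Definition 2.2.** VGARCH is the model (1) with
$$F(x,z)=\log\big(\alpha+\beta e^x+\gamma(z-\delta)^2\big),$$
where $\alpha,\gamma>0$, $0<\beta<1$ and $\delta\in\mathbb R$.

When $E\varepsilon_0^2<\infty$, both models have a stationary solution in which $x_t$ is a function of $(\varepsilon_j,\ j<t)$. The symbols $P$ and $E$ refer to this solution, and $\nu_*$ is the law of $x_0$. Put
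$$A(x,z)=f_y'(x)\quad\text{at } y=ze^{x/2},$$
so that $\lambda=E\log|A(x_0,\varepsilon_0)|$. By stationarity, this coincides for both models with Sorokin's coefficient, which is computed on the scale of $\sigma_t^2$.

Following Tong (1990), call the model *globally invertible* if $\varepsilon_t$ is a measurable function of $(y_j,\ j\le t)$.

### 2.2 The exact filter

Let $g$ be the density of $\varepsilon_0$, and put $p(y|x)=e^{-x/2}g(ye^{-x/2})$. We identify densities with measures and write $\|\cdot\|$ for the total variation ($L^1$) norm.

For a finite signed measure $\rho$ and $y\neq0$, let $L_y\rho$ be the image of $p(y|x)\rho(dx)$ under $f_y$. For $\mathbf y=(y_0,\dots,y_{n-1})$ and a probability measure $\nu$, put
$$L_{\mathbf y}=L_{y_{n-1}}\cdots L_{y_0},\qquad Z_n^\nu=\|L_{\mathbf y}\nu\|,\qquad \pi_n^\nu=L_{\mathbf y}\nu/Z_n^\nu .$$
Let $P^\nu$ describe the model started from $x_0\sim\nu$, independently of $(\varepsilon_t,\ t\ge0)$. Under $P^\nu$, the vector $\mathbf y$ has density $Z_n^\nu$, and $\pi_n^\nu$ is the conditional law of $x_n$ given $\mathbf y$. We call $\pi_n^\nu$ the *exact filter*.

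A superscript $x$ stands for the point mass at $x$. If $\hat x_n(x)$ is the output of (2) started at $x$, then
$$\int\phi\,d\pi_n^\nu=\frac1{Z_n^\nu}\int\phi(\hat x_n(x))\,Z_n^x\,\nu(dx).$$

The target is the stationary filter $\pi_t$, the conditional law of $x_t$ given $(y_j,\ j<t)$. Given $(y_j,\ j<0)$, the future has law $P^{\pi_0}$, and $\pi_n=\pi_n^{\pi_0}$.

Finally, let $p_n$ and $p_\infty$ be the conditional densities of $y_0$ given the last $n$ returns and given all past returns. The loss due to a finite past is
$$\Delta_n=E\,H^2(p_\infty,p_n),\qquad H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2 .$$

## 3 Main Results

Our first condition concerns the innovations. It holds for the normal density, the standardized Student densities, and the standardized generalized error densities with shape parameter at most 2.

**Condition 3.1.** $E\varepsilon_0^2=1$, the density $g$ is positive and continuously differentiable on $\mathbb R\setminus\{0\}$, and
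$$(1+|z|)g(z)\le C,\qquad |zg'(z)|\le C(1+z^2)g(z).$$

The next two conditions concern the model.

**Condition 3.2.** The function $F$ is $C^2$ on $\mathbb R\times(\mathbb R\setminus\{0\})$. There are constants $C$ and $r<1$, and a continuous function $V(x)\ge1+|x|$ with $V(x+v)\le CV(x)$ for $|v|\le1$, such that:

(a) $V(F(x,z))\le CV(x)(1+|z|)$ and $E^xV(x_n)\le C(1+r^nV(x))$.

(b) $|f_y'(x)|+|f_y''(x)|\le C(1+|y|e^{-x/2})$, and $P(|A(x,\varepsilon_0)|\le\eta)\le C\eta^{1/2}$ for all $x$ and $\eta>0$.

(c) There is a stationary solution in which $x_t$ is a function of $(\varepsilon_j,\ j<t)$. For bounded continuous $\phi$, $E^x\phi(x_n)\to\int\phi\,d\nu_*$ uniformly on compact sets.

**Condition 3.3 (Folding).** For any $x\ne x'$ there is $y\ne0$ such that $f_y(x)=f_y(x')$, while $f_y'(x)$, $f_y'(x')$ and $\partial_y[f_y(x)-f_y(x')]$ are all non-zero.

For $s\in(0,1)$ we measure the regularity of $\rho\in L^1$ by
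$$N(\rho)=\int V|\rho|\,dx+\int_{-1}^1|h|^{-1-s}\int V(x)|\rho(x+h)-\rho(x)|\,dx\,dh .$$
This norm is finite, for example, for every normal density.

### 3.1 Stability of the exact filter

**Theorem 3.1 (Exponential forgetting).** Assume Conditions 3.1–3.3 and $\lambda>0$. For every sufficiently small $s>0$ there are $C$ and $q<1$ such that, for all $n$ and all probability densities $\mu,\nu$,
$$\int_{\mathbb R^n}\big(Z_n^\mu Z_n^\nu\,\|\pi_n^\mu-\pi_n^\nu\|\big)^{1/2}d\mathbf y\le Cq^n\big(N(\mu)N(\nu)\big)^{1/2}.\tag{3}$$

**Theorem 3.2 (Forecasting without invertibility).** Under the same assumptions, and with the same $s$ and $q$:

i) Almost surely $\pi_0$ has a density, and $EN(\pi_0)<\infty$. In particular, the model is not globally invertible.

ii) For every positive probability density $\nu$ with $N(\nu)<\infty$,
$$\limsup_{n\to\infty}n^{-1}\log\|\pi_n^\nu-\pi_n\|\le2\log q<0\quad\text{a.s.}$$

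iii) There are $C$ and $q_1<1$ such that $\Delta_n\le E\|\pi_n^{\nu_*}-\pi_n\|\le Cq_1^n$.

**Theorem 3.3 (EGARCH and VGARCH).** Under Condition 3.1, EGARCH with $(\gamma,\delta)\ne(0,0)$ and VGARCH satisfy Conditions 3.2 and 3.3. Hence Theorems 3.1 and 3.2 apply to both models whenever $\lambda>0$.

Some regularity of $\nu$ is indispensable. For a point mass, the exact filter is the ordinary recursion, and by i) its distance from $\pi_n$ is always 2.

Theorem 3.2 also supplies valid residuals. Let $G$ be the distribution function of $\varepsilon_0$, and put
$$u_t=\int G(y_te^{-x/2})\,\pi_t(dx).$$
These probability integral transforms are i.i.d. uniform. Replacing $\pi_t$ by $\pi_t^\nu$ gives residuals computable from the sample, and they differ from $u_t$ by at most $\|\pi_t^\nu-\pi_t\|$. Thus the returns obey an invertible model, with state $\pi_t$ and innovations $u_t$.

### 3.2 The memory of EGARCH

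For EGARCH, $\lambda=E\log|\beta-\psi(\varepsilon_0)/2|$. With $\delta=0$ this is a continuous function of $\gamma$ that starts at $\log\beta$ and tends to infinity. So all three cases below occur.

**Theorem 3.4 (Memory of the optimal forecast).** Consider EGARCH under Condition 3.1.

i) If $\lambda\ne0$, then $\Delta_n\le Cq^n$ for some $C$ and $q<1$.

ii) If $\lambda=0$, then $cn^{-1/2}\le\Delta_n\le Cn^{-1/2}$ for some $c,C>0$ and all $n\geq1$.

The proof shows along the way that EGARCH is globally invertible when $\lambda\le0$. With Theorem 3.2 i), this answers Sorokin's question on global invertibility for this model. Recovering the volatility and forecasting with short memory are therefore different properties. The first holds exactly when $\lambda\le0$, and the second exactly when $\lambda\ne0$.

We do not treat estimated parameters, higher order models, or VGARCH with $\lambda\le0$.

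## 4 Proofs

### 4.1 Basic estimates

The constants $c$ and $C$ may change from line to line. Since $p(\cdot|x)$ is a probability density and $N$ is homogeneous,
$$\int\|L_{\mathbf y}\rho\|\,d\mathbf y\le\|\rho\|,\qquad E^\nu N(\pi_n^\nu)=\int N(L_{\mathbf y}\nu)\,d\mathbf y.\tag{4}$$
The second identity lets us replace the nonlinear filter by linear operators.

Condition 3.1 gives
$$|\log p(y|x+v)-\log p(y|x)|\le C(1+y^2e^{-x})|v|,\qquad|v|\le1.\tag{5}$$

The function $\omega(h)=\|\rho(\cdot+h)-\rho\|$ is even and subadditive, so
$$\omega(h)\le\frac2{|h|}\int_0^{|h|}\omega(v)\,dv\le2|h|^sN(\rho),\qquad0<|h|\le1.\tag{6}$$
By the Kolmogorov–Riesz theorem and Fatou's lemma, the sets $\{N\le K\}$ are compact in $L^1$. It follows that $N$ is lower semicontinuous under weak convergence of probability measures, if we set $N=\infty$ for measures without a density.

### 4.2 Proof of Theorem 3.1

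**Step 1. Regularity.** We prove that there are $C_1\ge1$ and $\theta<1$ such that
$$\int_{\mathbb R^n}N(L_{\mathbf y}\rho)\,d\mathbf y\le C_1\big(\theta^nN(\rho)+\|\rho\|\big)\tag{7}$$
for all $n$ and all signed $\rho$ with $N(\rho)<\infty$.

Take $s<1/16$ small enough for Lemma 4.1, and let $W$ and $\theta_0$ be given by that lemma. Put
$$[\rho]=\int_{-1}^1|h|^{-1-s}\int W(x)|\rho(x+h)-\rho(x)|\,dx\,dh .$$
Then $N(\rho)$ is equivalent to $\int V|\rho|+[\rho]$. By Condition 3.2(b) and Fubini's theorem, $f_y'\ne0$ a.e. for almost every $y$. For such $y$, the measure $L_y\rho$ has a density.

Fix such a $y$ and $0<|h|\le h_0$, where $h_0$ is small. For $j=1,2$ let
$$G_j=\big\{x:\ |f_y'(x)|\ge j|h|^{1/4},\ \ j|y|e^{-x/2}\le|h|^{-1/4}\big\}.$$
For $x\in G_1$ and $|v|\le4|h|^{3/4}$, Condition 3.2(b) and (5) give
$$\Big|\frac{f_y'(x+v)}{f_y'(x)}-1\Big|+\Big|\frac{p(y|x+v)}{p(y|x)}-1\Big|\le C|h|^{1/4}\le\kappa,\tag{8}$$
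where $\kappa=Ch_0^{1/4}\le1/2$. Hence there is a unique $\tau=\tau_h(x,y)$ with
$$|\tau|\le2|h|^{3/4},\qquad f_y(x+\tau)=f_y(x)+h .$$

Put $\Theta(x)=x+\tau$. This map is injective on $G_1$. Indeed, two points with the same image are within $4|h|^{3/4}$ of each other and have the same value of $f_y$, so they coincide by (8). Locally $\Theta$ is the restriction of a diffeomorphism, with $\Theta'(x)=f_y'(x)/f_y'(x+\tau)$. Solving the same equation with $-h$ in place of $h$ shows that $\Theta(G_1)\supset G_2$.

Write $m=p(y|\cdot)\rho$. The function $L_y\rho(\cdot+h)$ is the density of the image of $m$ under $f_y-h$. Changing variables by $\Theta$ on $\Theta(G_1)$, we obtain
$$\begin{aligned}\int W(\xi)|L_y\rho(\xi+h)-L_y\rho(\xi)|\,d\xi\le{}&\int_{G_1}W(f_y(x))\,\big|m(\Theta(x))\Theta'(x)-m(x)\big|\,dx\\&+C\int_{G_2^c}V(f_y(x))|m(x)|\,dx .\end{aligned}$$
By (8), the modulus in the first integral on the right is at most
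$$p(y|x)|\rho(x+\tau)-\rho(x)|+C|h|^{1/4}|m(\Theta(x))|\Theta'(x).$$
After changing variables back, the second summand contributes at most $C|h|^{1/4}\int V(f_y(x))|m(x)|\,dx$.

Now integrate over $y$. For fixed $x$, the set of $y$ with $x\notin G_2$ has probability at most $C|h|^{1/8}$ under $p(\cdot|x)$. By Condition 3.2(a) and the Cauchy–Schwarz inequality, both error terms are at most $C|h|^{1/16}\int V|\rho|$. This bound is integrable against $|h|^{-1-s}dh$. The range $h_0<|h|\le1$ also contributes at most $C\int V|\rho|$.

In the remaining term, fix $(x,y)$ and substitute $h=f_y(x+\tau)-f_y(x)$. By (8),
$$|h|^{-1-s}\,|dh|\le\frac{1+\kappa}{(1-\kappa)^{1+s}}\,|f_y'(x)|^{-s}\,|\tau|^{-1-s}\,|d\tau| .$$
Lemma 4.1 states that $\int p(y|x)|f_y'(x)|^{-s}W(f_y(x))\,dy\le\theta_0W(x)$. For $h_0$ small enough we therefore have
$$\int[L_y\rho]\,dy\le\theta_1[\rho]+C\int V|\rho|,\qquad\theta_1<1 .$$
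Condition 3.2(a) also gives
$$\iint V|L_{\mathbf y}\rho|\,dx\,d\mathbf y\le C\Big(\|\rho\|+r^n\int V|\rho|\Big).$$
Iterating the first inequality and inserting the second proves (7).

**Step 2. Cancellation.** The functional
$$\Gamma(\rho)=\|\rho\|-\int\|L_y\rho\|\,dy=2\int\|\min(L_y\rho^+,L_y\rho^-)\|\,dy$$
is continuous on $L^1$. We show that $\Gamma(\rho)>0$ if $\rho\ne0$ and $\int\rho=0$.

Suppose not. Then some Borel set $B\subset\mathbb R^2$ carries the measure $dy\,L_y\rho^+(d\xi)$, while $B^c$ carries $dy\,L_y\rho^-(d\xi)$. Choose distinct points in the supports of $\rho^+$ and $\rho^-$. By Condition 3.3 and the implicit function theorem, they have neighbourhoods $U$ and $U'$ with the following property. On $U\times U'$ there is a $C^1$ function $y(x,x')$, with both partial derivatives non-zero, such that
$$\xi(x,x'):=f_{y(x,x')}(x)=f_{y(x,x')}(x').$$

Since $p>0$, for $\rho^+$-a.e. $x$ we have $(y,f_y(x))\in B$ for Lebesgue-a.e. $y$. For fixed $x$, the map $x'\mapsto y(x,x')$ pulls null sets back to null sets. Hence $(y(x,x'),\xi(x,x'))\in B$ for $\rho^+\otimes\rho^-$-a.e. $(x,x')\in U\times U'$. By symmetry the same point lies in $B^c$ almost everywhere, a contradiction.

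**Step 3. Forgetting without a rate.** Let $\nu_0$ be the standard normal density. We show that for every $\eta>0$ and all large $n$, each $\rho$ with $N(\rho)\le1$ admits a measurable function $c_\rho(\mathbf y)$ such that
$$\int_{\mathbb R^n}\|L_{\mathbf y}\rho-c_\rho(\mathbf y)L_{\mathbf y}\nu_0\|\,d\mathbf y\le\eta.\tag{9}$$
The set $\{N\le1\}$ is covered by finitely many small $L^1$ balls with centres in $C_c^1(\mathbb R)$. By (4), it suffices to make the integral in (9) tend to zero for each fixed $\rho\in C_c^1(\mathbb R)$.

For such $\rho$, the ratio $\chi=\rho/\nu_0$ is bounded. Work under $P^{\nu_0}$, and put
$$\chi_n=E^{\nu_0}[\chi(x_0)\mid\mathbf y,x_n],\qquad c_n=E^{\nu_0}[\chi(x_0)\mid\mathbf y].$$
Conditioning in addition on $(\varepsilon_t,\ t\ge n)$ does not change $\chi_n$, and the resulting $\sigma$-fields decrease with $n$. Thus $\chi_n$ is a bounded reverse martingale and converges in $L^1$.

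Consider the random function
$$\rho_n=(L_{\mathbf y}\rho-c_nL_{\mathbf y}\nu_0)/Z_n^{\nu_0}.$$
It has integral zero, and $\sup_nE^{\nu_0}N(\rho_n)<\infty$ by (7). Viewing $\chi_n$ as a function of $(\mathbf y,x_n)$, we have $L_{\mathbf y}\rho=\chi_nL_{\mathbf y}\nu_0$. Consequently
$$E^{\nu_0}\Gamma(\rho_n)=E^{\nu_0}|\chi_n-c_n|-E^{\nu_0}|\chi_{n+1}-c_n|\le E^{\nu_0}|\chi_{n+1}-\chi_n|\to0 .$$
By Step 2, $\Gamma$ has a positive lower bound on each compact set
$$\Big\{\rho':\ \int\rho'=0,\ \ \|\rho'\|\ge\eta,\ \ N(\rho')\le K\Big\}.$$
Hence $\|\rho_n\|\to0$ in probability. Since $\|\rho_n\|\le2\sup|\chi|$, it also tends to zero in mean. That mean is the integral in (9) with $c_\rho=c_n$.

**Step 4. The rate.** For signed $\mu,\nu$ of finite norm $N$, define
$$N_2(\mu,\nu)=\inf\big\{N(a\mu+b\nu)\,N(a'\mu+b'\nu):\ |ab'-a'b|=1\big\}.$$
The infimum may be taken over a countable dense set of matrices, so the integrands below are measurable. The quantity $N_2$ is unchanged by linear substitutions of determinant $\pm1$, and is absolutely homogeneous in each argument. Put
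$$b_n=\sup\Big\{\int_{\mathbb R^n}N_2(L_{\mathbf y}\mu,L_{\mathbf y}\nu)^{1/2}d\mathbf y:\ N(\mu)\le1,\ N(\nu)\le1\Big\}.$$
By (7) and Cauchy–Schwarz, $b_n\le2C_1$. The operators $L_{\mathbf y}$ commute with linear substitutions, so
$$\int N_2(L_{\mathbf y}\mu,L_{\mathbf y}\nu)^{1/2}d\mathbf y\le b_nN_2(\mu,\nu)^{1/2}.\tag{10}$$
In particular $b_{n+l}\le b_nb_l$, and it suffices to find one index at which $b_n<1$.

Fix $\eta>0$ and $n$ as in Step 3, and let $N(\mu),N(\nu)\le1$. At a point $\mathbf y$ where $|c_\mu|\le|c_\nu|$, put
$$\mu_{\mathbf y}=L_{\mathbf y}\mu-(c_\mu/c_\nu)L_{\mathbf y}\nu,\qquad\nu_{\mathbf y}=L_{\mathbf y}\nu,$$
with $0/0=0$. At the other points, exchange the roles of $\mu$ and $\nu$. These substitutions have determinant $\pm1$, and the multiples of $L_{\mathbf y}\nu_0$ cancel in $\mu_{\mathbf y}$. So (9) and (7) give
$$\int\|\mu_{\mathbf y}\|\,d\mathbf y\le2\eta,\qquad\int N(\mu_{\mathbf y})\,d\mathbf y\le4C_1,\qquad\int N(\nu_{\mathbf y})\,d\mathbf y\le4C_1 .$$
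Apply (7) to $\mu_{\mathbf y}$ and $\nu_{\mathbf y}$ for $l$ further steps, and use Cauchy–Schwarz. This yields
$$b_{n+l}^2\le C_1(4C_1\theta^l+2\eta)\cdot8C_1^2,$$
which is less than 1 for small $\eta$ and large $l$. Therefore $b_n\le Cq^n$ for some $q<1$.

Finally, the function $\mu(x)\nu(x')-\nu(x)\mu(x')$ changes only in sign under the above substitutions. Its norm in $L^1(\mathbb R^2)$ is therefore at most $2N_2(\mu,\nu)$. For probability densities $\mu,\nu$, apply this to $(L_{\mathbf y}\mu,L_{\mathbf y}\nu)$ and integrate out $x'$:
$$Z_n^\mu Z_n^\nu\|\pi_n^\mu-\pi_n^\nu\|\le2N_2(L_{\mathbf y}\mu,L_{\mathbf y}\nu).$$
Together with (10), this proves (3). $\Box$

### 4.3 Proof of Theorem 3.2

i) The laws $\int L_{\mathbf y}\nu_0\,d\mathbf y$ converge weakly to $\nu_*$ and are bounded in the norm $N$ by (7). Hence $N(\nu_*)<\infty$.

The conditional law of $x_0$ given $y_{-1},\dots,y_{-n}$ is distributed as $\pi_n^{\nu_*}$. By (4) and (7), its expected norm is bounded in $n$. By martingale convergence it tends weakly to $\pi_0$ almost surely. Lower semicontinuity and Fatou's lemma give $EN(\pi_0)<\infty$.

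The conditional law of $x_0$ given $(y_j,\ j\le0)$ is proportional to $p(y_0|\cdot)\pi_0$, so it also has a density. Thus $\varepsilon_0=y_0e^{-x_0/2}$ is not a function of these returns.

ii) Condition on $(y_j,\ j<0)$ and apply (3) with $\mu=\pi_0$. Writing $R_n=Z_n^\nu/Z_n^{\pi_0}$, we get
$$E\big(R_n\|\pi_n^\nu-\pi_n\|\big)^{1/2}\le Cq^nN(\nu)^{1/2}.\tag{11}$$
For a fixed past, $1/R_n$ is a non-negative $P^\nu$-martingale, so it is bounded $P^\nu$-a.s. Since $\pi_0\ll\nu$, it is also bounded $P^{\pi_0}$-a.s. The claim follows from (11) and the Borel–Cantelli lemma.

iii) Take $\nu=\nu_*$ in (11). For $\eta>0$,
$$E\|\pi_n^{\nu_*}-\pi_n\|\le2P(R_n<\eta)+C\eta^{-1/2}q^n .$$
For any $K$ we have $\pi_0\le K\nu_*+\pi_0I\{\pi_0>K\nu_*\}$. For a fixed past we also have $P^{\nu_*}(R_n<\eta)\le\eta$. Therefore
$$P(R_n<\eta)\le K\eta+E\,\pi_0(\{\pi_0>K\nu_*\}).$$

Let $K=2h^{-2}$ with $0<h\le1$. The set $\{\pi_0>K\nu_*\}$ is contained in $\{\pi_0>2/h\}\cup\{\nu_*<h\}$. The moving average $\bar\pi$ of $\pi_0$ over intervals of length $h$ is at most $1/h$. So, by (6),
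$$\pi_0(\{\pi_0>2/h\})\le2\|\pi_0-\bar\pi\|\le4h^sN(\pi_0).$$
Moreover,
$$E\,\pi_0(\{\nu_*<h\})=\nu_*(\{\nu_*<h\})\le2h^{1/2}+\nu_*(\{|x|>h^{-1/2}\})\le Ch^{1/2}.$$
The choice $h=q^{n/3}$, $\eta=h^3$ gives the geometric bound. The inequality for $\Delta_n$ holds because $H^2(p,p')\le\|p-p'\|$ and the kernel $p(y|x)$ does not increase total variation. $\Box$

### 4.4 Proof of Theorem 3.3

**EGARCH.** Take $V(x)=1+|x|$. Parts (a) and (c) of Condition 3.2 follow from the linearity of $F$ in $x$.

Here $f_y(x)=\alpha+\beta x+\psi(y)e^{-x/2}$. At $z=ye^{-x/2}$ we have $f_y'=\beta-\psi(z)/2$ and $f_y''=\psi(z)/4$. Since $g$ is bounded and $\beta>0$,
$$P(|\beta-\psi(\varepsilon_0)/2|\le\eta)\le C\eta,\tag{12}$$
which gives (b).

On one of the two half-lines, $\psi(y)=(\gamma+|\delta|)|y|$. There the equation $f_y(x)=f_y(x')$ is linear in $|y|$ and has a positive simple root. For this $y$ the function $f_y$ is strictly convex, so its derivative vanishes at neither $x$ nor $x'$. This is Condition 3.3.

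**VGARCH.** Take $V(x)=1+|x|+e^{x/2}$ and write $\sigma=e^{x/2}$. Parts (a) and (c) follow from the linearity of the model in $\sigma^2$ and the bound $\sigma_n^2\ge\alpha$ for $n\ge1$.

We have $f_y=\log Y$, where $Y=\alpha+\beta\sigma^2+\gamma(y/\sigma-\delta)^2$. The first two $x$-derivatives of $Y$ are bounded by $CY$, so $f_y'$ and $f_y''$ are bounded. Also
$$A(x,z)=\frac{\beta\sigma^2-\gamma z(z-\delta)}{\alpha+\beta\sigma^2+\gamma(z-\delta)^2}.$$
If $|A|\le\eta$ and $\eta$ is small, then $1+z^2$ is comparable to $1+\sigma^2$, and the numerator is at most $C\eta(1+\sigma^2)$ in modulus. The numerator is quadratic in $z$, so this confines $z$ to a set of length at most $C\sqrt{\eta(1+\sigma^2)}$. On that set $g\le C/\sqrt{1+\sigma^2}$. This proves (b).

For $\sigma\ne\sigma'$, equality of the two values of $Y$ is a quadratic equation in $y$ whose leading and constant coefficients have opposite signs. It has two simple roots of opposite signs. Choose one with $\delta y\ge0$. Then
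$$\sigma^3\,\partial Y/\partial\sigma=2(\beta\sigma^4+\gamma\delta y\sigma-\gamma y^2)$$
is strictly increasing in $\sigma$. By Rolle's theorem its only zero lies strictly between $\sigma$ and $\sigma'$. Condition 3.3 follows. $\Box$

### 4.5 Proof of Theorem 3.4

The case $\lambda>0$ is Theorem 3.2 iii). Assume $\lambda\le0$, and write $\psi_t=\psi(\varepsilon_t)$ and $A_t=\beta-\psi_t/2$. The error $d_t=\hat x_t-x_t$ of any solution of (2) satisfies
$$d_{t+1}=\beta d_t+\psi_t(e^{-d_t/2}-1).$$
In particular,
$$|d_{t+1}|\le(|A_t|+|\psi_t||d_t|)\,|d_t|\qquad\text{if }|d_t|\le1.\tag{13}$$

**Step 1. Reductions.** Put $\Delta_n'=EH^2(p(\cdot|x_0),p_n)$. Suppose $\Delta_n'\to0$. Then martingale convergence gives $p_\infty=p(\cdot|x_0)$, so $\Delta_n=\Delta_n'$. Also $e^{x_0}=\int y^2p_\infty(y)\,dy$ is then a function of the past. It therefore suffices to prove the bounds for $\Delta_n'$.

For $m\ge n$, convexity gives $EH^2(p_m,p_n)\le\Delta_n'$. By the triangle inequality,
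$$\Delta_m'\le4\Delta_n',\qquad m\ge n.\tag{14}$$

Given $\mathbf y=(y_0,\dots,y_{n-1})$, let $x_0'$ be a conditionally independent copy of $x_0$, and put $x_n'=\hat x_n(x_0')$. Convexity and the triangle inequality also give
$$\Delta_n'\le EH^2\big(p(\cdot|x_n),p(\cdot|x_n')\big)\le4\Delta_n'.\tag{15}$$

The distance $H^2(p(\cdot|x),p(\cdot|x+d))$ depends only on $d$, and is at most $C\min(|d|,1)$ by (5). It is continuous, is positive for $d\ne0$, and tends to 2 as $|d|\to\infty$. So it is bounded away from zero on $\{|d|\ge\eta\}$ for each $\eta>0$.

**Step 2. A likelihood ratio bound.** Put $\Lambda_n=Z_n^{x_0}/Z_n^{\nu_*}$. For $0<\kappa\le1$ let
$$M=\max_{0\le t\le n}\prod_{j<t}(|A_j|+\kappa|\psi_j|),\qquad h=\kappa/M .$$
By (13), $|d_0|\le h$ implies $|d_t|\le\kappa$ for all $t\le n$. Let $J$ be the interval $[kh,(k+1)h)$ that contains $x_0$. Restricting the integral $Z_n^{\nu_*}=\int Z_n^x\nu_*(dx)$ to $J$ and using (5), we get
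$$\log\Lambda_n\le\log(M/\kappa)+\zeta+C\kappa\sum_{t<n}(1+\varepsilon_t^2),\qquad\zeta=\log\frac h{\nu_*(J)}.\tag{16}$$

The variable $h$ is independent of $x_0$. Let $m_k=\nu_*([kh,(k+1)h))$. Hölder's inequality and $E|x_0|<\infty$ give
$$E[e^{\zeta/4}\mid h]=h^{1/4}\sum_km_k^{3/4}\le\Big(\sum_km_k(1+|k|h)\Big)^{3/4}\Big(h\sum_k(1+|k|h)^{-3}\Big)^{1/4}\le C.\tag{17}$$

**Step 3. The case $\lambda<0$.** Choose $\kappa_0,a\in(0,1)$ with $E(|A_0|+\kappa_0|\psi_0|)^{2a}<1$. For $\kappa\le\kappa_0$, the maximal inequality for supermartingales gives $P(M>K)\le K^{-2a}$. Take $\kappa=e^{-\eta n}$ in (16), and use (17) and Markov's inequality. It follows that, for every $\eta>0$, the probability $P(\Lambda_n>e^{4\eta n})$ decays geometrically.

Put $g_d(z)=e^{-d/2}g(ze^{-d/2})$ and $\phi(d)=\min(|d|,\kappa_0)^a$. Define a positive operator by
$$\mathcal H\phi(d)=\int\sqrt{g(z)g_d(z)}\;\phi\big(\beta d+\psi(z)(e^{-d/2}-1)\big)\,dz .$$
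For $|d|\le\kappa_0$, (13) and Cauchy–Schwarz give
$$\mathcal H\phi(d)\le\big(E(|A_0|+\kappa_0|\psi_0|)^{2a}\big)^{1/2}\phi(d).$$
For $|d|>\kappa_0$, Step 1 gives $\int\sqrt{gg_d}\le1-c$, and $\phi(d)$ is the maximum of $\phi$. Hence $\mathcal H\phi\le\theta\phi$ everywhere, for some $\theta<1$. Successive changes of variables yield
$$\int\sqrt{Z_n^xZ_n^{x'}}\;\phi\big(\hat x_n(x')-\hat x_n(x)\big)\,d\mathbf y=\mathcal H^n\phi(x'-x)\le\theta^n .$$

The law of $(x_0,x_0',\mathbf y)$ has density $Z_n^xZ_n^{x'}/Z_n^{\nu_*}$ with respect to $\nu_*\otimes\nu_*\otimes d\mathbf y$. Where both $Z_n^x$ and $Z_n^{x'}$ are at most $KZ_n^{\nu_*}$, this density is at most $K\sqrt{Z_n^xZ_n^{x'}}$. So, by (15),
$$\Delta_n'\le CE\phi(x_n'-x_n)\le C\big(K\theta^n+2P(\Lambda_n>K)\big).$$
Take $K=e^{4\eta n}$ with $e^{4\eta}\theta<1$. This completes the proof of i).

**Step 4. The upper bound for $\lambda=0$.** Put $D_t=\prod_{j<t}|A_j|$. By (12), $\log D_t$ is a centred random walk with finite variance, and
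$$E\log(1+\kappa|\psi_0|/|A_0|)\le C\kappa^{1/4}.$$
With $\kappa=n^{-4}$, Doob's inequality gives $E\log M\le C\sqrt n$. Then (16) and (17) give $E\log\Lambda_n\le C\sqrt n$.

By the chain rule and stationarity, $E\log\Lambda_n$ is the sum over $k<n$ of the expected Kullback–Leibler divergences of $p(\cdot|x_0)$ from $p_k$. These divergences dominate $H^2$. Hence $\sum_{k<n}\Delta_k'\le C\sqrt n$, and (14) gives $\Delta_n'\le Cn^{-1/2}$.

**Step 5. The lower bound for $\lambda=0$.** Put
$$w_t=(1+\varepsilon_t^2)(1+|A_t|^{-1}),\qquad\Sigma_n=\sum_{t<n}w_tD_t/D_n .$$
By (12), $Ew_0^{1/4}<\infty$. Let $K$ be the constant of Lemma 4.2. We claim that there are $\eta,c>0$ such that every $n\geq1$ and every estimator $\tilde x=\tilde x(\mathbf y)$ satisfy
$$P(|\tilde x-x_n|>\eta)\ge c\,P(\Sigma_n\le K).\tag{18}$$

Fix $\mathbf y$ and a value $x_0$ for which $\Sigma_n\le K$. Let $J$ be the open interval with centre $x_0$ and radius $4\eta/D_n$. We choose $\eta$ so that $\eta K$ is small. The radius is then at most 1, since $1/D_n\le\Sigma_n$. For $|d|\le1$,
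$$|f'_{y_t}(x_t+d)/A_t-1|\le Cw_t|d| .$$

We show by induction on $t\le n$ that $|\partial\hat x_t/\partial x|$ is within a factor 2 of $D_t$ throughout $J$. If this holds up to some $t<n$, then every starting point in $J$ satisfies
$$\sum_{j\le t}w_j|d_j|\le8\eta\Sigma_n\le8\eta K .$$
The preceding bound and the chain rule give the assertion for $t+1$. The same sum and (5) show that $Z_n^x$ is within a factor 2 of $Z_n^{x_0}$ on $J$.

Thus $\hat x_n$ is monotone on $J$, with slope at least $D_n/2$ in modulus. The set
$$B=\{x:\ |\hat x_n(x)-\tilde x(\mathbf y)|>\eta\}$$
therefore contains at least half of $J$, and
$$\int_JZ_n^x\,dx\le8\int_{J\cap B}Z_n^x\,dx .$$

Since $\lambda=0$, we have $(\gamma,\delta)\neq(0,0)$. So the law of $\psi(\varepsilon_0)$ dominates a multiple of Lebesgue measure on each compact subset of $(0,\infty)$. Consequently $\nu_*$ dominates a multiple of Lebesgue measure on some interval $I^+$ of length 3. Let $I$ be its middle third.

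For fixed $\mathbf y$, any compact subset of $\{x_0\in I:\Sigma_n\le K\}$ is covered by finitely many of the intervals $J$. We may choose them so that no point lies in more than two. Therefore
$$\int_{I\cap\{\Sigma_n\le K\}}Z_n^x\,dx\le16\int_{I^+\cap B}Z_n^x\,dx .$$
Integrate over $\mathbf y$. The law of $\Sigma_n$ under $P^x$ does not depend on $x$, so we obtain (18).

The bound (18) extends to randomized estimators, and in particular to $x_n'$. By (15) and the last observation of Step 1, $\Delta_n'\ge cP(\Sigma_n\le K)$. Lemma 4.2 now gives $\sum_{k=1}^m\Delta_k'\ge c\sqrt m$ for large $m$. Taking $m=ln$ and using Step 4 and (14),
$$c\sqrt{ln}\le C\sqrt n+4ln\,\Delta_n' .$$
A large fixed integer $l$ gives $\Delta_n'\ge c'n^{-1/2}$ with $c'>0$. $\Box$

### 4.6 Auxiliary results

**Lemma 4.1.** Assume Conditions 3.1 and 3.2 and $\lambda>0$. For every sufficiently small $s>0$ there are $\theta_0<1$ and a measurable function $W$, with $cV\le W\le CV$, such that
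$$E\big[|A(x,\varepsilon_0)|^{-s}W(F(x,\varepsilon_0))\big]\le\theta_0W(x)\qquad\text{for all }x .$$

**Proof.** Denote the left side by $QW(x)$. With $D_n=\prod_{t<n}|A(x_t,\varepsilon_t)|$, we have $Q^n\phi(x)=E^x[D_n^{-s}\phi(x_n)]$.

By Condition 3.2(b), $E|A(x,\varepsilon_0)|^{\pm1/4}\le C$, and the function $x\mapsto E\log|A(x,\varepsilon_0)|$ is bounded and continuous. Put $\ell_n(x)=n^{-1}E^x\log D_n$. Then $\ell_n\ge-C_0$, and by (c), $\ell_n\to\lambda$ uniformly on compact sets. Enlarge $C_0$ so that it exceeds the constant in (a).

By (a), $(E^xV(x_n)^2)^{1/2}\le C^nV(x)$. So for fixed $n$ and $s\to0$, uniformly in $x$,
$$Q^n1=1-sn\ell_n+O(s^2),\qquad Q^nV\le C_0+(C_0r^n+O(s))V .$$

Make the following choices in order:

1. Put $k=\lambda/(4C_0)$.
2. Choose $R$ with $kR/4\ge C_0+\lambda/2$.
3. Choose $n$ with $C_0r^n\le1/4$ and $\ell_n\ge\lambda/2$ on $\{V\le R\}$.

For $W_0=1+snkV$ and small $s$,
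$$Q^nW_0-W_0\le-sn(\ell_n-\lambda/4+kV/2)+O(s^2).$$
The bracket is at least $\lambda/4+kV/4$, both on $\{V\le R\}$ and on its complement. Hence $Q^nW_0\le W_0-snkV/4$ for small $s$. Since $W_0$ is comparable to $V$, this gives $Q^nW_0\le\theta_0^nW_0$ for some $\theta_0\in(0,1)$.

The function $W=\sum_{j=0}^{n-1}\theta_0^{-j}Q^jW_0$ then satisfies $QW\le\theta_0W$. It is comparable to $V$, because $Q^jV\le C^jV$ by Cauchy–Schwarz. $\Box$

**Lemma 4.2.** Let $(A_t,w_t)$ be i.i.d. pairs. Assume that $\log|A_0|$ is centred with finite positive variance, that $w_0\ge0$, and that $Ew_0^{1/4}<\infty$. Put $D_t=\prod_{j<t}|A_j|$ and $\Sigma_n=\sum_{t<n}w_tD_t/D_n$. Then there are $K,c>0$ such that, for all large $n$,
$$\sum_{k=1}^nP(\Sigma_k\le K)\ge c\sqrt n .$$

**Proof.** Let $0=T_0<T_1<\cdots$ be the strict ascending ladder times of $\log D_t$. For a centred random walk with finite positive variance, $P(T_1>n)\le Cn^{-1/2}$ (Feller, 1971, Sections XII.7 and XVIII.5).

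We have $\Sigma_{T_j}=a_j\Sigma_{T_{j-1}}+B_j$, where the pairs $(a_j,B_j)$ are i.i.d., $0<a_1<1$ and $B_1\le\sum_{t<T_1}w_t$. For $v\ge1$,
$$P(B_1>v)\le P(T_1>v^{1/8})+Cv^{1/8-1/4}\le Cv^{-1/16}.$$
Thus $E\log^+B_1<\infty$, and the series $\sum_ja_1\cdots a_{j-1}B_j$ converges almost surely. Its sum stochastically dominates every $\Sigma_{T_j}$. So we can choose $K$ with $P(\Sigma_{T_j}\le K)\ge3/4$ for all $j$.

Moreover,
$$P(T_j>n)\le\frac{j\,E\min(T_1,n)}n\le\frac{Cj}{\sqrt n},$$
which is at most $1/4$ for $j\le c\sqrt n$. For each such $j$, the event $\{T_j\le n,\ \Sigma_{T_j}\le K\}$ has probability at least $1/2$. Summing over $j$ proves the lemma. $\Box$

## References

Atar, R. and Zeitouni, O. (1997). Lyapunov exponents for finite state nonlinear filtering. *SIAM J. Control Optim.* 35.

Babillot, M., Bougerol, P. and Élie, L. (1997). The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case. *Ann. Probab.* 25.

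Bedrossian, J., Blumenthal, A. and Punshon-Smith, S. (2022). Almost-sure exponential mixing of passive scalars by the stochastic Navier–Stokes equations. *Ann. Probab.* 50.

Benoist, T., Fraas, M., Pautrat, Y. and Pellegrini, C. (2019). Invariant measure for quantum trajectories. *Probab. Theory Related Fields* 174.

Blasques, F., Gorgi, P., Koopman, S. J. and Wintenberger, O. (2018). Feasible invertibility conditions and maximum likelihood estimation for observation-driven models. *Electron. J. Stat.* 12.

Bröcker, J. and Del Magno, G. (2017). Asymptotic stability of the optimal filter for random chaotic maps. *Nonlinearity* 30.

Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods*, 2nd ed. Springer.

DeWitt, J. and Dolgopyat, D. (2025). Conservative coexpanding on average diffeomorphisms. Preprint.

Douc, R., Fort, G., Moulines, E. and Priouret, P. (2009). Forgetting the initial distribution for hidden Markov models. *Stochastic Process. Appl.* 119.

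Engle, R. F. and Ng, V. K. (1993). Measuring and testing the impact of news on volatility. *J. Finance* 48.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Lasota, A. and Yorke, J. A. (1973). On the existence of invariant measures for piecewise monotonic transformations. *Trans. Amer. Math. Soc.* 186.

Nelson, D. B. (1991). Conditional heteroskedasticity in asset returns: a new approach. *Econometrica* 59.

Oljača, L., Kuna, T. and Bröcker, J. (2021). Exponential stability and asymptotic properties of the optimal filter for signals with deterministic hyperbolic dynamics. arXiv:2103.01190.

Sorokin, A. (2011). Non-invertibility in some heteroscedastic models. arXiv:1104.3318.

Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. *Ann. Statist.* 34.

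Tong, H. (1990). *Non-linear Time Series: A Dynamical System Approach*. Oxford University Press.

Tong, X. T. and van Handel, R. (2012). Ergodicity and stability of the conditional distributions of nondegenerate Markov chains. *Ann. Appl. Probab.* 22.

van Handel, R. (2009). The stability of conditional Markov processes and Markov chains in random environments. *Ann. Probab.* 37.

Wintenberger, O. (2013). Continuous invertibility and stable QML estimation of the EGARCH(1,1) model. *Scand. J. Stat.* 40.
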